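\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{method}{Method}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Ber}{Ber}

\title{A Four-Thirds Law for the Weighted Generalised\\ Covariance Measure with Binary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional independence test WGCM.est of Scheidegger, H\"orrmann and B\"uhlmann learns a weight function on one part of the sample and evaluates a weighted covariance of regression residuals on the rest. For binary $X$ and $Y$, we determine how many more observations it may need than the best test. We assume that $Z$ has a density and that the two regression functions are fitted on separate data, with values bounded away from $0$ and $1$. Take any test that keeps its level asymptotically whenever both mean squared prediction errors are $o(n^{-1/2})$. We show that there is a rule for learning a $\pm1$-valued weight with which WGCM.est, given $N=O(n^{4/3})$ observations, detects every alternative that this test detects with $n$ observations, provided the prediction errors under the alternative are at most $N^{-1/2}$. No smoothness is assumed. The rule is obtained by duality and is not explicit. The exponent $4/3$ cannot be lowered by any rule whose weights are bounded and non-degenerate, as the original level guarantee requires. Among such rules, a smoothed sign saves at most a constant factor over the best sign. We also find the exact order of the required sample size for $s$-H\"older conditional correlations on $[0,1]^d$, with uniform $Z$, fair margins and $L^2$ separation. It is minimax optimal if and only if $d/4\le s\le d/2$.
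\end{abstract}

\section{Introduction}
A test of $X\indep Y\mid Z$ with continuous $Z$ can have power only if the null hypothesis is restricted (Shah and Peters, 2020). The \emph{generalised covariance measure} restricts it by asking that $\Ex[X|Z]$ and $\Ex[Y|Z]$ can be estimated well enough. Scheidegger et al.\ (2022) keep this assumption and multiply the product of the residuals by a weight $w(Z)$. Their test WGCM.est takes as weight the sign of an estimate of the conditional covariance, computed on a separate part of the data. If $X$ and $Y$ are binary and this sign is estimated consistently, the test is consistent against every alternative.

Consistency does not say how many observations are needed. In their Section 4.2, Scheidegger et al.\ ask for more precise results on power. They also ask whether a smoothed sign would do better, given that it must be scaled so that the conditions for the null distribution continue to hold. Related work falls into three groups.
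\begin{description}
\item[Choice of weights:] Lundborg et al.\ (2024) learn a real-valued function of $(X,Z)$. They prove that a version of their projected covariance measure is minimax rate optimal over H\"older classes, under conditions on a further regression. Shi and Shah (2026) show local optimality of precision weights for time series. He et al.\ (2025) relate the weight to the choice of a kernel on $Z$.
\item[Optimality of split tests:] Tests that learn a classifier or a direction and evaluate it on fresh data lose only constant factors in several models. See Kim et al.\ (2021), Gerber et al.\ (2023) and Kim and Ramdas (2024). These results concern particular classes of alternatives.
\item[From tests to predictors:] The hybrid argument of Yao (1982) turns any test based on $n$ observations into a predictor with expected advantage of order $1/n$. See also Vadhan (2017) and Kothari and Livni (2018). Confirming such an advantage from the accuracy on fresh data takes about $n^2$ observations.
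\end{description}

\subsection{Our Contribution}
We compare WGCM.est with all other tests, over all classes of alternatives. Throughout, $X$ and $Y$ are binary and $Z$ has a density. The regression fits come from separate data and are bounded away from $0$ and $1$. We prove the following.
\begin{itemize}
\item Suppose that a test uses $n$ observations and keeps its level whenever both mean squared prediction errors are at most $\delta$. Then WGCM.est with a suitable sign weight detects the same alternatives with a sample size $N$ of order
\[
n^{4/3}+\min(\delta^{-2},n^2),
\]
provided that the prediction errors under these alternatives are at most $N^{-1/2}$ (Theorem~\ref{thm:upper}).
\item For every $\delta\le1/32$, this order cannot be improved by any bounded and non-degenerate weights (Theorem~\ref{thm:lower}). For competitors that tolerate errors of order $o(n^{-1/2})$, as WGCM.est does, the worst-case exponent is therefore exactly $4/3$ (Corollary~\ref{cor:law}).
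\item Any rule for learning bounded and non-degenerate weights can be replaced by one with values $\pm1$, at the cost of a constant factor in the sample size (Theorem~\ref{thm:smooth}). This answers the question about smoothed signs up to constants.
\item A polynomial loss also occurs for classical alternatives. For H\"older conditional correlations with uniform $Z$, fair margins and $L^2$ separation, the sample size of WGCM.est has three regimes. Only the middle one is minimax optimal (Theorem~\ref{thm:holder}).
\end{itemize}
We are not aware of an earlier bound for arbitrary alternatives that improves on the exponent $2$ suggested by the hybrid argument.

The proof of Theorem~\ref{thm:upper} combines four known ideas. These are the duality behind the hard-core lemma (Impagliazzo, 1995), the conditioning argument from parallel repetition (Raz, 1998), the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), and the hiding of a confounder in the fine structure of $Z$ (Shah and Peters, 2020; Kim et al., 2022). What links them here is that the signal available to a sign weight controls two things at once. It bounds the information in the pinning lemma, and it bounds the regression error of a null distribution that imitates the alternative.

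\subsubsection{A Concrete Example}\label{sec:example}
Let $Z$ be uniform on $[0,1]$ and let $X$ be an independent fair coin. Cut $[0,1]$ into $m$ equal cells. On each cell, set either $Y=X$ or $Y=1-X$, according to an unknown pattern. Two observations in the same cell then always agree on whether $X=Y$. This can be noticed once the sample size is of order $\sqrt m$.

WGCM.est needs more. With $N_1$ observations for learning, the correct sign is known on a fraction of at most $N_1/m$ of the cells. The weight must have size of order one on a fixed fraction of all cells, and most of these only add noise. With $N_2$ further observations, the statistic is shifted by about $N_1\sqrt{N_2}/m$. The sample size must therefore be of order $m^{2/3}=(\sqrt m)^{4/3}$. Theorem~\ref{thm:upper} shows that this example is the worst case among competitors that tolerate errors of order $o(n^{-1/2})$.

\subsection{Conventions and Notation}
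An observation is $O=(X,Y,Z)\in\{0,1\}^2\times\mathbb R^d$. Let $\mathcal E$ be the set of laws $P$ of $O$ whose marginal $P_Z$ has a Lebesgue density. Let $\mathcal P_0\subset\mathcal E$ consist of those with $X\indep Y\mid Z$. We put $f_P(z)=\Ex_P[X|Z=z]$ and $g_P(z)=\Ex_P[Y|Z=z]$.

A test $\psi$ is a measurable $[0,1]$-valued function of $n$ i.i.d.\ observations, and $\Ex_P\psi$ is its rejection probability. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence and $H(\cdot|\cdot)$ for conditional entropy. We set $\sign(0)=1$. The numbers $\alpha,\beta\in(0,1)$ and $\kappa\in(0,1/2]$ are fixed, and all constants may depend on them. Finally, $t_\alpha=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

\subsection{Outline}
Section~\ref{sec:main} contains the results for arbitrary alternatives. Section~\ref{sec:holder} treats H\"older classes, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendix.

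\section{The Sample Size of WGCM.est}\label{sec:main}

\subsection{Prerequisites}
As in the power analysis of Scheidegger et al.\ (2022), the regression fits come from an auxiliary data set. We condition on it and treat
\[
\hat f,\hat g:\mathbb R^d\to[\kappa,1-\kappa]
\]
as fixed Borel functions, which every test may use. The mean squared prediction errors are
\[
\bar A_f=\Ex_P[(f_P(Z)-\hat f(Z))^2],\qquad \bar A_g=\Ex_P[(g_P(Z)-\hat g(Z))^2].
\]
For $\delta\ge0$ and a test $\psi$, define
\[
\mathcal E(\delta)=\{P\in\mathcal E:\bar A_f\le\delta,\ \bar A_g\le\delta\},\qquad
\mathcal P_0(\delta)=\mathcal P_0\cap\mathcal E(\delta),\qquad
\alpha_\psi(\delta)=\sup_{Q\in\mathcal P_0(\delta)}\Ex_Q\psi .
\]
The product of the residuals and the \emph{signal} of a weight function $w$ are
\[
R=(X-\hat f(Z))(Y-\hat g(Z)),\qquad \mu_P(w)=\Ex_P[R\,w(Z)].
\]

A \emph{learner} maps a data set $\mathbf A$ to a function $\hat w:\mathbb R^d\to[-1,1]$. It is jointly measurable and may use independent randomisation, which we include in $\mathbf A$.

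\begin{method}[WGCM.est]
Apply a learner to a data set $\mathbf A$ of size $N_1$. On $N_2$ further observations, compute $V_i=R_i\hat w(Z_i)$, their mean $\bar V$ and $\hat\sigma^2=N_2^{-1}\sum_iV_i^2-\bar V^2$. Reject if $\sqrt{N_2}\,|\bar V|>t_\alpha\hat\sigma$.
\end{method}

For $\alpha<1/2$, all our proofs apply equally to the one-sided version.

A \emph{sign learner} takes values in $\{-1,1\}$. A learner is \emph{$c_0$-flat} at $P$ if
\[
\Ex_P[\hat w(Z)^2|\mathbf A]\ge c_0\quad\text{almost surely.}
\]
Theorem 1 of Scheidegger et al.\ (2022) requires $|\hat w|\le C$ and $\Ex_P[\hat w(Z)^2\epsilon^2\xi^2|\mathbf A]\ge c$, where $\epsilon=X-f_P(Z)$ and $\xi=Y-g_P(Z)$. The conditions of their power theorem imply the same bounds. Since $|\epsilon\xi|\le1$, the learner $\hat w/C$ is then $(c/C^2)$-flat, and it gives the same test. Our lower bounds thus cover every weight allowed by these theorems, including suitably scaled smoothed signs.

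Under the null hypothesis, $|\mu_P(w)|\le(\bar A_f\bar A_g)^{1/2}$ for $|w|\le1$. By Lemma~\ref{lem:power}, the rejection probability with any sign learner is then at most
\begin{equation}\label{eq:level}
\alpha+C\big\{(N_2\bar A_f\bar A_g)^{1/2}+N_2^{-1/3}\big\}.
\end{equation}
So the usual level guarantee holds for all the sign learners constructed below.

\subsection{An Upper Bound for Arbitrary Alternatives}
Put
\[
\delta_n=\max(\delta,1/n),\qquad N^*(n,\delta)=n^{4/3}+\delta_n^{-2}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\Delta\in(0,1)$ there is a constant $C=C(\alpha,\beta,\kappa,\Delta)$ with the following property. Let $\psi$ be a test based on $n$ observations, let $\delta\ge0$ and let $N\ge CN^*(n,\delta)$. Then there is a sign learner for which WGCM.est with $N_1=N_2=N$ has power at least $1-\beta$ against every $P\in\mathcal E(N^{-1/2})$ that satisfies
\[
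\Ex_P\psi\ge\alpha_\psi(\delta)+\Delta .
\]
\end{theorem}

We prove this in Appendix~\ref{app:upper}.

\begin{remark}
\begin{enumerate}
\item One learner serves all these alternatives. It is not given the law of $Z$, and $C$ does not depend on $d$ or on the fits. The learner depends on $\psi$. It comes from the Hahn--Banach theorem, and we make no claim about computing it.
\item The exponent arises as follows. Suppose that no learner reaches signal $\gamma$ from $M$ observations. Then, under a least favourable prior, these observations carry information of order at most $\gamma$ about a new pair $(X,Y)$. Some block of $n$ observations is therefore nearly i.i.d.\ from the predictive law, with divergence of order $\gamma n^2/M$. The predictive law can in turn be imitated by null distributions with prediction errors of order $\gamma$. WGCM.est needs $\gamma\asymp M^{-1/2}$, and the divergence is then $n^2/M^{3/2}$.
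\end{enumerate}
\end{remark}

\subsection{A Matching Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\hat f=\hat g=1/2$. For all $\Delta,c_0\in(0,1]$ there are $c,n_0,N_0>0$ with the following property. For $n\ge n_0$ and $0\le\delta\le1/32$, there are a finite class $\mathcal Q\subset\mathcal E(0)$ and a test $\psi$ based on $n$ observations such that:
\begin{enumerate}
\item The test $\psi$ has level $\alpha$ on $\{P\in\mathcal P_0:\bar A_f\bar A_g\le\delta^2\}$ and power at least $1-\beta$ on $\mathcal Q$.
\item If $N_2\ge N_0$ and $N_1+N_2\le cN^*(n,\delta)$, then WGCM.est with any learner that is $c_0$-flat on $\mathcal Q$ has power at most $\alpha+\Delta$ against some $P\in\mathcal Q$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The condition $N_2\ge N_0$ only excludes samples too small for a normal critical value. The fits are exact on $\mathcal Q$, so the loss is not caused by regression error.

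Call a sequence of tests $(\psi_n)$ \emph{robust} if $\limsup_n\alpha_{\psi_n}(\varepsilon_n)\le\alpha$ for every sequence $\varepsilon_n=o(n^{-1/2})$. This is the standard sufficient condition on the prediction errors in Shah and Peters (2020) and Scheidegger et al.\ (2022). By \eqref{eq:level}, WGCM.est with a sign learner and equal sample sizes is robust.

\begin{corollary}[Four-thirds law]\label{cor:law}
Let $\Delta,c_0\in(0,1)$.
\begin{enumerate}
\item Let $(\psi_n)$ be robust. For all large $n$, there is a sign learner for which WGCM.est with $N_1=N_2=N=O(n^{4/3})$ has power at least $1-\beta$ against every $P\in\mathcal E(N^{-1/2})$ with $\Ex_P\psi_n\ge\alpha+\Delta$.
\item For $\hat f=\hat g=1/2$, there are classes $\mathcal Q_n\subset\mathcal E(0)$ and a robust sequence $(\psi_n)$ whose power on $\mathcal Q_n$ is eventually at least $1-\beta$, such that the following holds. If $N_2\to\infty$ and $N_1+N_2=o(n^{4/3})$, then for any $c_0$-flat learners the smallest power of WGCM.est on $\mathcal Q_n$ is at most $\alpha+\Delta$ for all large $n$.
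\end{enumerate}
\end{corollary}

The first part is Theorem~\ref{thm:upper} with $\delta=n^{-2/3}$ and with $\Delta/2$ in place of $\Delta$. The second is Theorem~\ref{thm:lower} with $\delta=1/32$.

\begin{remark}
\begin{enumerate}
\item Each test is held to the condition on the prediction errors at its own sample size. We do not claim that WGCM.est with $N$ observations keeps its level on the same fixed null class as $\psi_n$.
\item Suppose that the competitor only has to tolerate errors $n^{-a}$, where $0<a\le1$. Then the sharp exponent is $\max(4/3,2a)$. For competitors that may assume exact fits, it is $2$.
\end{enumerate}
\end{remark}

\subsection{Smoothed Signs}
The last two theorems show that flat weights do not improve on signs in the worst case. The same holds for each class of alternatives separately.

\begin{theorem}[Smoothed signs]\label{thm:smooth}
For all $\Delta,c_0\in(0,1]$ there are $C,N_0>0$ with the following property. Consider WGCM.est with a learner $\hat w$ and sample sizes $N_1$ and $N_2\ge N_0$. Let $N\ge C(N_1+N_2)$. Then there is a sign learner that, with both sample sizes equal to $N$, gives power at least $1-\beta$ against every $P\in\mathcal E$ at which $\hat w$ is $c_0$-flat and gives power at least $\alpha+\Delta$.
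\end{theorem}

The conversion is explicit and is given in Appendix~\ref{app:signal}. It runs $\hat w$ a bounded number of times and selects a function $\pm\sign(\hat w-u)$ by validation.

\section{Comparison on H\"older Classes}\label{sec:holder}
Let $\hat f=\hat g=1/2$. For $h:[0,1]^d\to[-1,1]$, let $P_h$ be the law under which $Z$ is uniform on $[0,1]^d$ and
\[
\Prob(X=x,Y=y\mid Z=z)=\tfrac14\{1+(2x-1)(2y-1)h(z)\}.
\]
Thus $h$ is the conditional correlation, and $P_h\in\mathcal E(0)$.

Let $\mathcal H(s,L)$ be the H\"older ball of such functions. That is, the derivatives of order up to $\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are $(s-\lceil s\rceil+1)$-H\"older with constant $L$. Put $\mathcal Q_\rho=\{P_h:h\in\mathcal H(s,L),\ \|h\|_2\ge\rho\}$ and
\[
r_0=\frac{4s+d}{2s},\qquad
r=\max\Big\{\frac{4s+2d}{3s},\ \frac{4s+d}{2s},\ \frac{4s+4d}{2s+d}\Big\}.
\]
The three terms attain the maximum for $s\le d/4$, for $d/4\le s\le d/2$ and for $s\ge d/2$, respectively.

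\begin{theorem}[H\"older alternatives]\label{thm:holder}
Let $s,L>0$, $d\ge1$ and $\Delta,c_0\in(0,1]$. There are $c,C,N_0,\rho_0>0$, depending on these parameters, such that the following holds for $0<\rho\le\rho_0$.
\begin{enumerate}
\item If $N_1=N_2\ge C\rho^{-r}$, then WGCM.est with a suitable sign learner has power at least $1-\beta$ on $\mathcal Q_\rho$.
\item If $N_2\ge N_0$ and $N_1+N_2\le c\rho^{-r}$, then WGCM.est with any learner that is $c_0$-flat on $\mathcal Q_\rho$ has power at most $\alpha+\Delta$ against some $P\in\mathcal Q_\rho$.
\item If $n\ge C\rho^{-r_0}$, there is a test with level $\alpha$ on $\{P\in\mathcal P_0:\bar A_f\bar A_g\le2^{-14}\rho^4\}$ and power at least $1-\beta$ on $\mathcal Q_\rho$. If $n\le c\rho^{-r_0}$, every test with level $\alpha$ on $\mathcal P_0(0)$ has power at most $\alpha+\Delta$ against some $P\in\mathcal Q_\rho$.
\end{enumerate}
\end{theorem}

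See Appendix~\ref{app:holder} for the proof.

\begin{remark}
\begin{enumerate}
\item The exponent $r_0$ is the classical one (Ingster and Suslina, 2003). WGCM.est with flat weights attains it if and only if $d/4\le s\le d/2$.
\item Let $s<d/4$ and $n\asymp\rho^{-r_0}$. Then $n\rho^4\to\infty$, so the test in part 3 is valid under the product condition $\bar A_f\bar A_g=o(1/n)$. WGCM.est needs a sample size of order $n^{4(2s+d)/(3(4s+d))}$, and this exponent tends to $4/3$ as $s/d\to0$. For Lipschitz functions in dimension $10$, it equals $8/7$.
\item For $s>d/2$, the loss comes from a single narrow bump. In this regime, the test in part 3 asks for more accurate fits than WGCM.est does.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For binary variables and sufficiently accurate fits, WGCM.est with a suitable learner is never more than a power $4/3$ away from the sample size of any robust test. This loss is attained. It is due to the requirement that the weights be bounded and non-degenerate, and the restriction to signs costs only a further constant.

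\subsection{Practical Issues}
The loss in Section~\ref{sec:example} arises because the learner knows the sign on only a small part of the space. In such situations, tests that compare nearby observations directly, as in Lemma~\ref{lem:pairs}, can be much more powerful. Smoothing the sign and rescaling it to be flat does not close the gap, although it may improve constants.

\subsection{Outlook}
We have not treated fits computed on the test sample, or alternatives under which only the product of the two prediction errors is small. It would also be useful to know when the learner of Theorem~\ref{thm:upper} can be computed efficiently from $\psi$.

\appendix

\section{Signal and Power}\label{app:signal}
The next two lemmas reduce the power of WGCM.est to the size of the signal.

\begin{lemma}\label{lem:power}
Consider WGCM.est with a fixed weight $|w|\le1$, and put $\mu=\mu_P(w)$.
\begin{enumerate}
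\item If $\sqrt{N_2}\,\mu\ge t_\alpha+t$ with $t>0$, the rejection probability is at least $1-t^{-2}$.
\item If $\Ex_P[w(Z)^2]\ge c_0$, the rejection probability is at most $\alpha+C_1(\sqrt{N_2}\,|\mu|+N_2^{-1/3})$, where $C_1=C_1(\alpha,\kappa,c_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|V_i|\le1$, we have $\hat\sigma\le1$ and $\sigma^2:=\var(V_1)\le1$. Part 1 follows from Chebyshev's inequality.

For part 2, note that $|R|\ge\kappa^2$, so $\Ex V_1^2\ge c_1:=\kappa^4c_0$. If $\mu^2>c_1/2$, the bound is trivial for large $C_1$. Otherwise $\sigma^2\ge c_1/2$. We have
\[
|\hat\sigma^2-\sigma^2|\le\Big|N_2^{-1}\sum_iV_i^2-\Ex V_1^2\Big|+2|\bar V-\mu|,
\]
so $\Ex(\hat\sigma^2-\sigma^2)^2\le9/N_2$. Outside an event of probability at most $9N_2^{-1/3}$, it follows that $\hat\sigma/\sigma\ge1-N_2^{-1/3}/\sigma^2$. Rejection then implies
\[
\sqrt{N_2}\,|\bar V-\mu|/\sigma>t_\alpha-t_\alpha N_2^{-1/3}/\sigma^2-\sqrt{N_2}\,|\mu|/\sigma .
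\]
The Berry--Esseen theorem and the Lipschitz continuity of $\Phi$ give the claim.
\end{proof}

\begin{lemma}\label{lem:boost}
For $q\in(0,1)$ there is $C_2=C_2(\alpha,\beta,q)\ge1$ with the following property. Let $\hat w$ be a learner that uses $M$ observations, let $\gamma>0$ and let $N\ge C_2(M+\gamma^{-2})$. Then there is a sign learner for which WGCM.est with $N_1=N_2=N$ has power at least $1-\beta$ against every $P$ with $\Prob_P(|\mu_P(\hat w)|\ge\gamma)\ge q$.
\end{lemma}

\begin{proof}
Let $B=\lceil q^{-1}\log(3/\beta)\rceil$ and $C_2\ge2B$. Run the learner on $B$ disjoint parts of $\mathbf A$ to obtain $\hat w_1,\dots,\hat w_B$. There remain $N'\ge N/2$ observations. Among the candidates
\[
\pm\sign(\hat w_b-u),\qquad b\le B,\ u\in\mathbb R,
\]
select one that maximises the mean of $R\,w(Z)$ on these observations. It suffices to let $u$ range over $2$ and the observed values of $\hat w_b$, so the selection is measurable.

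With probability at least $1-\beta/3$, some $b$ has $|\mu_P(\hat w_b)|\ge\gamma$. Since $x=\frac12\int_{-1}^1\sign(x-u)\,du$ for $|x|\le1$, some candidate then has signal at least $\gamma$.

Fix $b$ and condition on $\hat w_b$. By symmetrisation, the expected supremum over $u$ of the absolute difference between the empirical and the true signal is at most
\[
\frac2{N'}\Ex\sup_u\Big|\sum_i\zeta_iR_i\big(2\cdot\ind\{\hat w_b(Z_i)\ge u\}-1\big)\Big|\le\frac{10}{\sqrt{N'}} .
\]
Here the $\zeta_i$ are independent random signs. For the last step, we sorted the observations by $\hat w_b(Z_i)$ and applied Doob's $L^2$ inequality to the partial sums. Hence all these differences are at most $\gamma/4$, except with probability $40B/(\gamma\sqrt{N'})$. For large $C_2$, this probability is at most $\beta/3$.

On both good events, the selected weight has signal at least $\gamma/2$. For large $C_2$, Lemma~\ref{lem:power} then bounds the conditional probability of not rejecting by $\beta/3$.
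\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Choose $N_0$ with $C_1N_0^{-1/3}\le\Delta/4$, and put $\gamma=\Delta/(4C_1\sqrt{N_2})$. Apply Lemma~\ref{lem:power} conditionally on $\mathbf A$. At any $P$ where $\hat w$ is $c_0$-flat, the power is at most $\alpha+\Delta/2+\Prob_P(|\mu_P(\hat w)|\ge\gamma)$. Now use Lemma~\ref{lem:boost} with $q=\Delta/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix $\psi$, $n$ and $\delta$. Write $\alpha_\psi=\alpha_\psi(\delta)$ and $C_\kappa=4/\kappa^2$.

\subsection{Imitating an Alternative by Null Distributions}
Let $q(\cdot|z)$ be a conditional law of $(X,Y)$. Let $a_1(z)$, $a_2(z)$ and $a_3(z)$ be the means of $X-\hat f(z)$, $Y-\hat g(z)$ and their product under $q(\cdot|z)$. Define
\[
\ell_q(z)=a_1(z)^2+a_2(z)^2+|a_3(z)|\in[0,3].
\]
Let $\hat p(\cdot|z)=\Ber(\hat f(z))\otimes\Ber(\hat g(z))$. The functions $1$, $x-\hat f$, $y-\hat g$ and $(x-\hat f)(y-\hat g)$ form an orthogonal basis of $L^2(\hat p(\cdot|z))$. Put $u=\hat f(1-\hat f)\ge\kappa/2$ and $v=\hat g(1-\hat g)\ge\kappa/2$. Bounding $D$ by the $\chi^2$-divergence gives
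\begin{equation}\label{eq:chi}
D\big(q(\cdot|z)\,\|\,\hat p(\cdot|z)\big)\le\frac{a_1^2}{u}+\frac{a_2^2}{v}+\frac{a_3^2}{uv}\le C_\kappa\ell_q(z).
\end{equation}

\begin{lemma}\label{lem:hide}
Let $Q\in\mathcal E$ have conditional law $q$, and put $\ell(Q)=\Ex_Q\ell_q(Z)$. Then
\[
\Ex_Q\psi\le\alpha_\psi+\big(C_\kappa\ell(Q)/\delta_n\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
If $\delta<1/n$, compare $Q$ with $Q_Z\otimes\hat p\in\mathcal P_0(0)$. The claim follows from \eqref{eq:chi} and Pinsker's inequality. If $\delta\ge1/n$, it suffices to show that $C_\kappa\ell(Q)\le\delta$ implies $\Ex_Q\psi\le\alpha_\psi$.

We first construct measurable $F,G:\mathbb R^d\times[0,1]\to[0,1]$ such that
\begin{equation}\label{eq:mix}
\int_0^1\Ber(F(z,t))\otimes\Ber(G(z,t))\,dt=q(\cdot|z),\qquad
\max\{(F-\hat f)^2,(G-\hat g)^2\}\le C_\kappa\ell_q .
\end{equation}
If $\ell_q(z)>\kappa^2/4$, let $(F,G)$ take values in $\{0,1\}^2$ and have law $q(\cdot|z)$ for uniform $t$. The bound holds because $C_\kappa\ell_q(z)>1$.

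Otherwise, let $e=a_3-a_1a_2$ be the conditional covariance, so that $|e|\le\ell_q$. With $\zeta=\sign(t-1/2)$, put
\[
F=\hat f+a_1+\zeta\sqrt{|e|},\qquad G=\hat g+a_2+\zeta\sign(e)\sqrt{|e|}.
\]
Both $|F-\hat f|$ and $|G-\hat g|$ are at most $2\sqrt{\ell_q}\le\kappa$, so $F,G\in[0,1]$. The mixture has the same means and covariance as $q(\cdot|z)$, and these determine a law on $\{0,1\}^2$. This proves \eqref{eq:mix}.

Now partition $\mathbb R^d$ into dyadic cubes of side $2^{-k}$. Attach an independent uniform variable to each cube, and let $t(z)$ be the variable of the cube containing $z$. Let $Q'$ be the law under which $Z\sim Q_Z$ and, given $Z=z$, the variables $X$ and $Y$ are independent with means $F(z,t(z))$ and $G(z,t(z))$. By \eqref{eq:mix}, every realisation of $Q'$ lies in $\mathcal P_0(\delta)$.

Suppose that $Z_1,\dots,Z_n$ lie in distinct cubes. Averaging over the uniform variables then gives the same conditional law of the sample as under $Q$. Hence $\Ex_Q\psi$ exceeds $\alpha_\psi$ by at most the probability that two of the $Z_i$ share a cube. This probability tends to $0$ as $k\to\infty$, because $Q_Z$ has no atoms.
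\end{proof}

\subsection{A More General Result}
A large expected signal would not be enough for Lemma~\ref{lem:boost}, since it could come from a rare event. We therefore allow the law of the training data to be slightly reweighted. Write $O_{1:k}=(O_1,\dots,O_k)$.

\begin{proposition}\label{prop:pin}
Let $M$ be a positive multiple of $n$, and let $\eta\in(0,1]$. Let $J$ be a random index with finitely many values, and let $P_j\in\mathcal E(M^{-1/2})$ for each value $j$. Given $J=j$, let $O_{1:2M}$ have a permutation-invariant density $\omega_j\le1+\eta$ with respect to $P_j^{\otimes2M}$, and let $O_0\sim P_j$ be independent of $O_{1:2M}$. Put
\[
\gamma=\Ex\big|\Ex[R_0\mid Z_0,O_{1:2M}]\big|,\qquad\lambda=\gamma+15M^{-1/2}.
\]
Then
\[
\Ex\big[\Ex_{P_J}\psi\big]\le\alpha_\psi+\eta+\sqrt{n/M}+\sqrt{C_\kappa\lambda}\,\big(nM^{-1/2}+\delta_n^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
The sequence $O_{1:2M}$ is exchangeable, both given $J$ and unconditionally.

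\emph{Step 1: the reweighting has little effect on one observation.} For $0\le k<2M$, let
\[
d_k=\Ex\,D\big(\mathcal L(O_{k+1}\mid J,O_{1:k})\,\|\,P_J\big).
\]
By the chain rule, $\sum_kd_k\le\log(1+\eta)\le1$. By exchangeability, $O_{k+1}$ can be replaced by $O_{2M}$ in the definition of $d_k$. Convexity of $D$ then shows that $d_k$ is nondecreasing. Therefore
\begin{equation}\label{eq:dk}
d_k\le1/M\qquad\text{for }k\le M .
\end{equation}
For such $k$, Pinsker's inequality shows that $(J,O_{1:k},O_{k+1})$ and $(J,O_{1:k},O_0)$ are within $M^{-1/2}$ in total variation.

\emph{Step 2: the predictive law is close to $\hat p$.} Write $U_i=(X_i,Y_i)$. For $k\le M$, let $q_k(\cdot|z)$ be a Borel version of the law of $U_{k+1}$ given $O_{1:k}$ and $Z_{k+1}=z$. We do not condition on $J$ here. Let $a_1,a_2,a_3$ be the functions associated with $q_k$, and define
\[
\Gamma(O)=2a_1(Z)(X-\hat f(Z))-a_1(Z)^2+2a_2(Z)(Y-\hat g(Z))-a_2(Z)^2+\sign(a_3(Z))R .
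\]
Then $\Gamma\in[-7,3]$ and $\Ex\Gamma(O_{k+1})=\Ex\ell_{q_k}(Z_{k+1})$.

Given $(J,O_{1:k},Z_0)$, the first two terms of $\Gamma(O_0)$ have mean
\[
2a_1(f_{P_J}-\hat f)-a_1^2\le(f_{P_J}-\hat f)^2,
\]
with all functions evaluated at $Z_0$. The next two terms are treated in the same way. The last term has expectation at most $\gamma$. Hence $\Ex\Gamma(O_0)\le\gamma+2M^{-1/2}$. Applying Step 1 first to $\Gamma$ and then to $\ell_{q_k}$ gives
\begin{equation}\label{eq:ell}
\Ex\ell_{q_k}(Z_{k+1})\le\gamma+12M^{-1/2}\le\lambda,\qquad\Ex\ell_{q_k}(Z_0)\le\lambda .
\end{equation}

\emph{Step 3: some block is nearly conditionally independent.} Let $H_k=H(U_{k+1}\mid Z_{k+1},O_{1:k})$. By exchangeability, $H_k$ is nonincreasing, and
\[
\Ex\,D\big(q_k(\cdot|Z_{k+1})\,\|\,\hat p(\cdot|Z_{k+1})\big)=-H_k-\Ex\log\hat p(U_1|Z_1).
\]
By \eqref{eq:chi} and \eqref{eq:ell}, the left side lies in $[0,C_\kappa\lambda]$ for all $k\le M$. Thus $H_0-H_M\le C_\kappa\lambda$. Hence there is $k\in\{0,n,\dots,M-n\}$ with
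\[
H_k-H_{k+n}\le C_\kappa\lambda n/M .
\]
Fix this $k$ and let $I=\{k+1,\dots,k+n\}$. Use the chain rule, and then condition each term on all the other observations among $O_{1:k+n}$. This gives
\[
H(U_I\mid Z_I,O_{1:k})\ge nH_{k+n-1}\ge nH_{k+n}.
\]
Exchangeability also gives $-\Ex\log q_k(U_i|Z_i)=H_k$ for each $i\in I$. Consequently,
\begin{equation}\label{eq:block}
\Ex\,D\Big(\mathcal L(U_I\mid Z_I,O_{1:k})\,\Big\|\,\bigotimes_{i\in I}q_k(\cdot|Z_i)\Big)\le n(H_k-H_{k+n})\le C_\kappa\lambda n^2/M .
\end{equation}

\emph{Step 4: comparison of rejection probabilities.} Start from $n$ observations that are i.i.d.\ from $P_J$, and make three changes.
\begin{enumerate}
\item Replace them by $O_I$. Since $\omega_j\le1+\eta$, this costs at most $\eta$ in total variation.
\item Redraw each $U_i$, $i\in I$, independently from $q_k(\cdot|Z_i)$. By \eqref{eq:block} and Pinsker's inequality, this costs at most $(C_\kappa\lambda n^2/M)^{1/2}$.
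\item Before redrawing, replace $Z_I$ by variables that are i.i.d.\ from $(P_J)_Z$ given $(J,O_{1:k})$. The divergence is at most $d_k+\dots+d_{k+n-1}$. By \eqref{eq:dk}, this costs at most $\sqrt{n/M}$.
\end{enumerate}
Given $(J,O_{1:k})$, the resulting sample is i.i.d.\ from $Q=(P_J)_Z\otimes q_k$. By \eqref{eq:ell}, we have $\Ex\ell(Q)=\Ex\ell_{q_k}(Z_0)\le\lambda$. Lemma~\ref{lem:hide} and Jensen's inequality bound the rejection probability of $\psi$ on this sample by $\alpha_\psi+(C_\kappa\lambda/\delta_n)^{1/2}$. Adding the three costs proves the claim.
\end{proof}

\subsection{Construction of the Learner}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta=\Delta/2$. Let $M$ be the smallest multiple of $n$ with $M\ge C_3N^*(n,\delta)$, where $C_3\ge1$ is so large that
\begin{equation}\label{eq:C3}
C_3^{-1/2}+4\sqrt{C_\kappa}\,\big(C_3^{-3/4}+C_3^{-1/4}\big)<\Delta/2 .
\end{equation}
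Let $\mathcal Q=\{P\in\mathcal E(M^{-1/2}):\Ex_P\psi\ge\alpha_\psi+\Delta\}$. We may assume that $\mathcal Q$ is not empty.

Every $P\in\mathcal Q$ has a density $p$ with respect to the product of counting measure and Lebesgue measure. For a probability density $\omega\le1+\eta$ with respect to $P^{\otimes2M}$, define
\[
\phi_{P,\omega}(o_{1:2M},z)=\omega(o_{1:2M})\prod_{i=1}^{2M}p(o_i)\cdot\Ex_P[R|Z=z]\,p_Z(z).
\]
These functions lie in one $L^1$ space over a $\sigma$-finite measure. Let $\mathcal C$ be their convex hull.

We claim that $\|\phi\|_1>M^{-1/2}$ for every $\phi=\sum_j\pi_j\phi_{P_j,\omega_j}\in\mathcal C$. Averaging over permutations of $o_{1:2M}$ does not increase the norm, so we may take each $\omega_j$ to be permutation-invariant. Then $\|\phi\|_1$ is the number $\gamma$ of Proposition~\ref{prop:pin}, with $J\sim\pi$. If $\gamma\le M^{-1/2}$, then $\lambda\le16M^{-1/2}$, and the proposition gives
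\[
\Delta\le\Delta/2+\sqrt{n/M}+4\sqrt{C_\kappa}\,\big(nM^{-3/4}+\delta_n^{-1/2}M^{-1/4}\big).
\]
Since $M\ge C_3n^{4/3}$ and $M\ge C_3\delta_n^{-2}$, this contradicts \eqref{eq:C3}. The claim follows.

By the Hahn--Banach theorem, $\mathcal C$ can be separated from the open ball of radius $M^{-1/2}$ in $L^1$. Thus there is a Borel function $\hat w(o_{1:2M},z)$ with $|\hat w|\le1$ and $\int\hat w\phi\ge M^{-1/2}$ for all $\phi\in\mathcal C$. Regard $\hat w$ as a learner that uses $2M$ observations. For all $P\in\mathcal Q$ and all $\omega$ as above,
\begin{equation}\label{eq:dual}
\Ex_P[\omega(\mathbf A)\,\mu_P(\hat w)]\ge M^{-1/2}.
\end{equation}
Suppose that the event $\{\mu_P(\hat w)<M^{-1/2}\}$ had probability at least $1/(1+\eta)$. Its normalised indicator would then be an admissible $\omega$, and it would violate \eqref{eq:dual}. Hence
\[
\Prob_P\big(\mu_P(\hat w)\ge M^{-1/2}\big)\ge\frac{\eta}{1+\eta}\ge\frac\Delta4\qquad\text{for all }P\in\mathcal Q .
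\]
For every $N\ge3C_2M$, Lemma~\ref{lem:boost} now gives a sign learner with power at least $1-\beta$ on $\mathcal Q$. Finally, $M\le(C_3+1)N^*(n,\delta)$ and $\mathcal E(N^{-1/2})\subset\mathcal E(M^{-1/2})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
From now on, $\hat f=\hat g=1/2$ and $S=4R\in\{-1,1\}$. Under the law $P_h$ of Section~\ref{sec:holder}, we have $\Ex[S|Z]=h(Z)$ and $\mu_{P_h}(w)=\frac14\int wh$. Under $P\in\mathcal P_0$, the function $h_0(Z)=\Ex_P[S|Z]$ satisfies
\begin{equation}\label{eq:null}
h_0=(2f_P-1)(2g_P-1),\qquad\Ex_P|h_0(Z)|\le4(\bar A_f\bar A_g)^{1/2}.
\end{equation}
Let $B_1,\dots,B_m$ be a partition of $\mathbb R^d$ in which each cell meets $[0,1]^d$ in volume $1/m$. Let $\bar h_j$ be the average of $h$ over $B_j\cap[0,1]^d$, and let $\bar h$ be the corresponding step function.

\subsection{A Test Based on Discordant Pairs}
The following test is a variant of the collision test of Goldreich and Ron (2000); see also Paninski (2008). It counts only discordant pairs, which makes it valid for every law of $Z$. Define
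\[
W=2m\binom n2^{-1}\#\{i<i':Z_i\text{ and }Z_{i'}\text{ share a cell and }S_i\ne S_{i'}\}.
\]

\begin{lemma}\label{lem:pairs}
Let $n\ge2$, $\tau\in(0,1]$ and $x=\sqrt m/(n\tau)$. Consider the test that rejects if $W\le1-\tau/2$. Its error probability is at most $24x+160x^2$ at every $P_h$ with $\|\bar h\|_2^2\ge\tau$, and at every $P\in\mathcal P_0$ with $\bar A_f\bar A_g\le(\tau/32)^2$.
\end{lemma}

\begin{proof}
A $U$-statistic with kernel $K$ and projection $K_1=\Ex[K(O_1,O_2)|O_1]$ has variance at most $4\var(K_1)/n+4\Ex K^2/n^2$.

Under $P_h$, put $t=\|\bar h\|_2^2$. Then $K_1=1-S\bar h(Z)$. Hence $\Ex W=1-t$, $\var(K_1)\le t$ and $\Ex K^2\le2m$. By Chebyshev's inequality, the probability of not rejecting is at most
\[
\frac4{t^2}\Big(\frac{4t}n+\frac{8m}{n^2}\Big)\le16x+32x^2 .
\]

Under the null hypothesis, we may generate $S$ as follows. With probability $1-|h_0(Z)|$, call the observation \emph{fair} and draw $S$ uniformly. Otherwise, put $S=\sign(h_0(Z))$. Let $W'\le W$ be the statistic that counts only pairs of fair observations. Define $e_j$, $\varepsilon$ and $v$ by
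\[
\Prob(\text{fair},\,Z\in B_j)=\frac{1+e_j}m,\qquad\varepsilon=-\frac1m\sum_je_j,\qquad v=\frac1m\sum_je_j^2 .
\]
By \eqref{eq:null}, $\varepsilon=\Ex|h_0(Z)|\le\tau/8$. We have $\Ex W'=1-2\varepsilon+v$. The gap $G=\Ex W'-(1-\tau/2)$ is therefore at least $\tau/4+v$.

The projection $K_1$ of $W'$ equals $1+e_j$ for a fair observation in $B_j$, and it is $0$ for the other observations. Since $\max_j|e_j|\le\sqrt{mv}$,
\[
\var(K_1)\le\Ex(K_1-1)^2=\frac1m\sum_j(1+e_j)e_j^2+\varepsilon\le G+\sqrt m\,G^{3/2}.
\]
Also $\Ex K^2=2m\Ex W'\le2m(1+G)$. By Chebyshev's inequality, the rejection probability is at most
\[
\frac4{nG}+\frac{4\sqrt m}{n\sqrt G}+\frac{8m(1+G)}{n^2G^2}.
\]
This expression decreases in $G$. At $G=\tau/4$, it is at most $24x+160x^2$.
\end{proof}

\subsection{The Signal of an Arbitrary Learner}

\begin{lemma}\label{lem:signs}
Let $|\varphi_j|\le b\ind_{B_j}$ with $b\le1$. Let $h_\theta=\sum_j\theta_j\varphi_j$, where $\theta$ is uniform on $\{-1,1\}^m$. Given $\theta$, let $\mathbf A$ consist of $N_1$ observations from $P_{h_\theta}$. Then every learner satisfies
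\[
4\,\Ex|\mu_{P_{h_\theta}}(\hat w)|\le b^2\min\big(N_1/m,\sqrt{N_1/m}\big)+b/\sqrt m .
\]
\end{lemma}

\begin{proof}
Write $4\mu_{P_{h_\theta}}(\hat w)=\sum_j\theta_jc_j$, where $c_j=\int_{[0,1]^d}\hat w\varphi_j$ and $|c_j|\le b/m$. Given $\mathbf A$, the $\theta_j$ are independent. Call their conditional means $\bar\theta_j$. The conditional standard deviation of the sum is at most $b/\sqrt m$. Its conditional mean has absolute value at most $(b/m)\sum_j|\bar\theta_j|$.

Condition on the $Z_i$, and suppose that $k_j$ of them lie in $B_j$. The mean of $|\bar\theta_j|$ is then the total variation distance between the laws of their signs $S_i$ under $\theta_j=1$ and under $\theta_j=-1$. The squared Hellinger affinity of these laws is $\prod_i(1-\varphi_j(Z_i)^2)\ge1-k_jb^2$. So the distance is at most $b\sqrt{k_j}$. Finally, $\Ex\sqrt{k_j}\le\min(\Ex k_j,\sqrt{\Ex k_j})$ and $\Ex k_j=N_1/m$.
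\end{proof}

\subsection{The Two Examples}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $N=N_1+N_2$, and choose $N_0$ with $C_1N_0^{-1/3}\le\Delta/2$. By Lemma~\ref{lem:power}, part 2 follows if the average of $\sqrt N\,\Ex_P|\mu_P(\hat w)|$ over $P\in\mathcal Q$ is at most $\Delta/(2C_1)$.

\emph{Case 1: $\delta_n\ge n^{-2/3}$.} Here $N^*(n,\delta)\le2n^{4/3}$. Choose $x_0>0$ with $24x_0+160x_0^2\le\min(\alpha,\beta)$, and let $m=\lfloor x_0^2n^2\rfloor$. Let $\mathcal Q$ consist of the laws $P_{h_\theta}$ with $\varphi_j=\ind_{B_j}$. Lemma~\ref{lem:pairs} with $\tau=1$ gives part 1. By Lemma~\ref{lem:signs}, the average in question is at most $N^{3/2}/m+\sqrt{N/m}$. This is small enough if $N\le2cn^{4/3}$ and $c$ is small.

\emph{Case 2: $\delta_n<n^{-2/3}$.} Here $N^*(n,\delta)\le2\delta_n^{-2}$. Let $v=C_4\delta_n$ with $C_4=\max\{32,9/\min(\alpha,\beta)\}$. For large $n$, there is a set $B\subset[0,1]^d$ of volume $v$. Let $\mathcal Q=\{P_h\}$ with $h=\ind_B$. Every weight has $|\mu_{P_h}(w)|\le v/4$, which gives part 2 for small $c$.

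Let $\psi$ reject if $\sum_i(2S_i-1)\ind_B(Z_i)\ge nv/2$. Under $P_h$, this sum is binomial with parameters $n$ and $v$. The probability of not rejecting is thus at most $4/(nv)\le\beta$.

Now take a null distribution with $\bar A_f\bar A_g\le\delta^2$, and put $p=P_Z(B)$. By \eqref{eq:null}, each summand has mean at most $8\delta-p\le v/4-p$. Its variance is at most $9p$. The rejection probability is therefore at most
\[
\frac{9p}{n(v/4+p)^2}\le\frac9{nv}\le\alpha .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

\subsection{Two Facts on H\"older Functions}
Let $h\in\mathcal H(s,L)$ with $\|h\|_2\ge\rho$. There is a grid of $m\asymp\rho^{-d/s}$ cubes, not depending on $h$, such that
\begin{equation}\label{eq:approx}
\|\bar h\|_2\ge\tfrac12\|h\|_2,\qquad\|h\|_\infty\le C\|h\|_2^{2s/(2s+d)}.
\end{equation}
Both facts are standard; for the first, see Ingster and Suslina (2003) and Arias-Castro et al.\ (2018). We recall the arguments.

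On a grid of side $1/k$, Taylor's theorem gives a piecewise polynomial $\tilde h$ with $\|h-\tilde h\|_\infty\le Ck^{-s}$. Divide each cube into $k_0^d$ equal cubes. All norms on the polynomials of a given degree are equivalent. Hence, for a large constant $k_0$, averaging over the small cubes changes $\tilde h$ by at most $\|\tilde h\|_2/4$ in $L^2$. It follows that
\[
\|h-\bar h\|_2\le\tfrac14\|h\|_2+\tfrac54Ck^{-s}.
\]
Taking $k=\lceil(5C/\rho)^{1/s}\rceil$ gives the first inequality.

Similarly, on any cube of side $a\le1$, we have $|h|\le C(a^{-d/2}\|h\|_2+a^s)$. The choice $a=\|h\|_2^{2/(2s+d)}$ gives the second inequality.

To apply the results of Appendix~\ref{app:lower}, we attach the complement of $[0,1]^d$ to one cube.

\subsection{Proof of Part 1}
Let $M=\lceil C_5\rho^{-r}\rceil$, where $C_5$ is a large constant. Use a Poisson number of observations with mean $M/2$. This number exceeds $M$ with probability at most $2/M$, and in that case the learner returns $0$. We first analyse the learner without this truncation.

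Let $\Sigma_j$ be the sum of the $S_i$ in cell $j$. On this cell, let $\hat w$ equal $\hat w_j=\ind\{\Sigma_j>0\}-\ind\{\Sigma_j<0\}$. The $\Sigma_j$ are independent. With $\nu=M/(2m)$, each is a difference of independent Poisson variables with means $\nu(1\pm\bar h_j)/2$.

For $|\bar h_j|<1$, we have $\Prob(\Sigma_j=k)/\Prob(\Sigma_j=-k)=\{(1+\bar h_j)/(1-\bar h_j)\}^k$. Therefore
\[
\sign(\bar h_j)\,\Ex\hat w_j=\Ex\tanh\big(|\Sigma_j|\operatorname{artanh}|\bar h_j|\big)\ge\Ex\tanh\big(|\Sigma_j||\bar h_j|\big).
\]
The resulting inequality extends to $|\bar h_j|=1$ by continuity.

If $\nu\le1$, then $|\Sigma_j|\ge1$ with probability at least $\nu e^{-\nu}$. If $\nu\ge1$, then
\[
\Ex\Sigma_j^2=\nu+\nu^2\bar h_j^2,\qquad\Ex\Sigma_j^4\le8(\nu^4\bar h_j^4+3\nu^2+\nu)\le32(\Ex\Sigma_j^2)^2 .
\]
The Paley--Zygmund inequality then gives $\Prob(\Sigma_j^2\ge\nu/2)\ge1/128$. With $\Lambda=\min(\nu,\sqrt\nu)$, we obtain in both cases
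\[
\bar h_j\,\Ex\hat w_j\ge c|\bar h_j|\min(1,\Lambda|\bar h_j|)\ge c\,\bar h_j^2\min(\|h\|_\infty^{-1},\Lambda).
\]

Put $t=\|h\|_2/\rho\ge1$. By \eqref{eq:approx}, the variable $4\mu_{P_h}(\hat w)=m^{-1}\sum_j\bar h_j\hat w_j$ has mean at least
\[
c'\,t\min\big\{\rho^{(2s+2d)/(2s+d)},\ \Lambda\rho^2\big\}\ge8tM^{-1/2}.
\]
The last inequality holds for large $C_5$, by the definition of $r$. The standard deviation is at most $t\rho/\sqrt m$. Since $r<2+d/s$, we have $\rho/\sqrt m=o(M^{-1/2})$ as $\rho\to0$.

For small $\rho$, Chebyshev's inequality now shows that $\mu_{P_h}(\hat w)\ge M^{-1/2}$ with probability at least $1/2$, also after the truncation. Lemma~\ref{lem:boost} completes the proof.\qed

\subsection{Proof of Part 2}
Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$. On a grid of side $1/k$, let $\varphi_j$ be $k^{-s}$ times the copy of $\varphi$ rescaled to cell $j$. If $\varphi$ is small enough, then all $h_\theta=\sum_j\theta_j\varphi_j$ and all single functions $\varphi_j$ lie in $\mathcal H(s,L)$. As in Appendix~\ref{app:lower}, put $N=N_1+N_2$. It suffices to make the average of $\sqrt N\,\Ex_P|\mu_P(\hat w)|$ over some finite subset of $\mathcal Q_\rho$ small.

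First take the largest $k$ with $\|h_\theta\|_2\ge\rho$. Then $m\asymp\rho^{-d/s}$ and $b=\|\varphi_j\|_\infty\asymp\rho$. By Lemma~\ref{lem:signs}, the average is at most a constant times
\[
\min\big(N^{3/2}\rho^2/m,\ N\rho^2/\sqrt m\big)+\rho\sqrt{N/m}.
\]
This is small if $N\le c\max\{(m/\rho^2)^{2/3},\sqrt m/\rho^2\}$. For the last summand, note that both terms in the maximum are at most $m/\rho^2$. This gives the first two exponents in $r$.

Next take $h=\varphi_1$, with the largest $k$ such that $\|\varphi_1\|_2\ge\rho$. Then $k\asymp\rho^{-2/(2s+d)}$. Every weight satisfies
\[
|\mu_{P_h}(w)|\le\|h\|_1\le C\rho^{(2s+2d)/(2s+d)},
\]
which gives the third exponent.\qed

\subsection{Proof of Part 3}
For the first claim, apply Lemma~\ref{lem:pairs} with the grid of \eqref{eq:approx} and $\tau=\rho^2/4$. Here $\sqrt m/\tau\asymp\rho^{-r_0}$.

The second claim is the classical bound of Ingster. Take the functions $h_\theta$ from the proof of part 2, and let $\theta'$ be an independent copy of $\theta$. Consider the likelihood ratio of the mixture of the laws $P_{h_\theta}^{\otimes n}$ with respect to the law with $h=0$. Its second moment is
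\[
\Ex\Big(1+\int h_\theta h_{\theta'}\Big)^n\le\cosh(nb^2/m)^m\le\exp\{n^2b^4/(2m)\}.
\]
For $n\le c\rho^{-r_0}$ and small $c$, this is at most $1+4\Delta^2$. The total variation distance is then at most $\Delta$.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item E. Arias-Castro, B. Pelletier and V. Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{Journal of Nonparametric Statistics} 30.
\item P. R. Gerber, Y. Han and Y. Polyanskiy (2023). Minimax optimal testing by classification. \emph{COLT}.
\item O. Goldreich and D. Ron (2000). On testing expansion in bounded-degree graphs. ECCC Report TR00-020.
\item Z. He, R. Pogodin, Y. Li, N. Deka, A. Gretton and D. J. Sutherland (2025). On the hardness of conditional independence testing in practice. \emph{NeurIPS}; arXiv:2512.14000.
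\item R. Impagliazzo (1995). Hard-core distributions for somewhat hard problems. \emph{FOCS}.
\item Yu. I. Ingster and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman (2022). Local permutation tests for conditional independence. \emph{Annals of Statistics} 50.
\item I. Kim and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30.
\item I. Kim, A. Ramdas, A. Singh and L. Wasserman (2021). Classification accuracy as a proxy for two-sample testing. \emph{Annals of Statistics} 49.
\item P. K. Kothari and R. Livni (2018). Improper learning by refuting. \emph{ITCS}.
\item A. R. Lundborg, I. Kim, R. D. Shah and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Annals of Statistics} 52.
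\item A. Montanari (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19.
\item L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory} 54.
\item P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
\item R. Raz (1998). A parallel repetition theorem. \emph{SIAM Journal on Computing} 27.
\item C. Scheidegger, J. H\"orrmann and P. B\"uhlmann (2022). The weighted generalised covariance measure. \emph{Journal of Machine Learning Research} 23; arXiv:2111.04361.
\item R. D. Shah and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48.
\item J. Shi and R. D. Shah (2026). Conditional independence testing in time series. arXiv:2609.20772.
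\item S. Vadhan (2017). On learning vs.\ refutation. \emph{COLT}.
\item A. C. Yao (1982). Theory and applications of trapdoor functions. \emph{FOCS}.
\end{list}

\end{document}
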